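# Nonlinear Sufficient Dimension Reduction for Matrices under Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving nonlinear sufficient dimension reduction reduces a $p\times q$ matrix to sums of nonlinear functions of its singular triples. We ask how much of such a predictor can be recovered when the matrix is observed with error. We split each predictor into a part that is quadratic in the singular vectors and an orthogonal *rough* part, and show that the predictor is continuous only if its rough part vanishes. For a standard Gaussian matrix with $p\le q$, a rough predictor with terms of unit size has variance of order $p$. Under errors of variance $\sigma^2\le1$, the recoverable variance is at most of order $\min(p,\sigma^{-2})$, and this order is attained. The bound requires no smoothness and holds for every aspect ratio. For all orthogonally invariant designs, once the error is much larger than the spacing of the singular values, the rough part acts on the response as independent Gaussian noise. Finally, rotation-invariant kernel methods applied to the vectorized matrix need $p^{cp}$ error-free observations to estimate a rough predictor.

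## 1 Introduction

Sufficient dimension reduction (SDR) seeks a few functions of a predictor $X$ that carry all its information about a response $Y$. For matrix-valued $X$, Li, Kim and Altman (2010) used the bilinear forms $\alpha^\top X\beta$. Lin, Li and Xue (2025) combined this idea with the nonlinear theory of Lee, Li and Chiaromonte (2013). Their nonlinear tensor SDR (NTSDR) uses predictors $\sum_i f(U_i)g(V_i)$, where $U_i$ and $V_i$ are the scaled singular vectors of $X$. Virta and Artemiou (2023) had used a similar construction for principal components.

Images and brain recordings are measured with error. For linear SDR with Gaussian predictors and errors, this does not change the target: after a linear adjustment, the contaminated predictor has the same central subspace (Li and Yin, 2007; see also Carroll and Li, 1992). The situation for NTSDR is less clear. Virta and Artemiou observed that such features are generally ambiguous at repeated singular values, and both papers set ties aside as an event of probability zero. In a large matrix, however, most singular values are nearly tied. We therefore ask: *which NTSDR predictors survive a small measurement error, and what happens to the others?*

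A related line of research concerns the sensitivity of eigenvectors. Chatterjee (2008) and Bordenave, Lugosi and Zhivotovskiy (2020) treated the leading eigenvector. Zhu and Kunisky (2026) showed that every eigenvector decorrelates from its initial position, at thresholds involving a subpolynomial factor. Benigni (2017) and Cipolloni et al. (2024) controlled overlaps in the bulk of the spectrum, with bounds that lose a small power of the dimension. These results allow non-Gaussian entries. Our question concerns a sum over the entire spectrum, whose terms can exchange roles under noise. For Gaussian matrices we determine the order of the relevant sum of overlaps, edges included, with no dimension-dependent loss.

The answer is that a predictor spread over the spectrum can retain only the part that is quadratic in the singular vectors. We prove this in three forms: a characterization of continuity, a sharp variance bound, and a limit theorem for the regression of $Y$ on the contaminated matrix. We also show that the part that is lost is out of reach of vectorized kernel methods, even without error.

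Section 2 defines the decomposition, and Section 3 treats continuity. Section 4 gives the sharp rate for Gaussian matrices. Section 5 treats general invariant designs and sufficiency. Section 6 concerns vectorized methods, and Section 7 concludes. All proofs are in the Supplementary Material that follows.

## 2 Outline of our approach

### 2.1 Additive predictors

Throughout, $3\le p\le q$. Write $x=\sum_{i=1}^p\lambda_iu_iv_i^\top$ with $\lambda_1>\dots>\lambda_p>0$ and unit singular vectors, and put $\lambda=(\lambda_1,\dots,\lambda_p)$. Matrices and tensors carry the Frobenius norm. Let $\mu$ be the uniform distribution on $S^{p-1}\times S^{q-1}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Definition 1.** An *additive predictor* is a function
$$h(x)=\sum_{i=1}^p a_i(\lambda;u_i,v_i),\tag{1}$$
where each $a_i$ is measurable, $a_i(\lambda;\cdot)\in L_2(\mu)$, and $a_i(\lambda;-u,-v)=a_i(\lambda;u,v)$.

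For bounded kernels, every linear functional of the feature map of Lin, Li and Xue has this form. This covers their Tucker, CP and stretched-out predictors. Their sign convention makes $a_i$ even, their centering makes it depend on $i$, and it depends on $\lambda$ only through $\lambda_i$.

We observe $W=X+\sigma Z$, where $Z$ is a standard Gaussian matrix independent of $(X,Y)$.

**Assumption 1.** The singular values of $X$ are almost surely positive and distinct, and $O_1XO_2^\top$ has the law of $X$ for all orthogonal $O_1,O_2$.

Under this assumption we may write $X=U\Lambda V^\top$, where $U\in O(p)$ and $V\in O(q)$ are Haar distributed and $U,V,\lambda$ are independent.

### 2.2 Quadratic and rough parts

Let $\mathcal Y_{kl}$ be the span of the products of spherical harmonics of degree $k$ in $u$ and degree $l$ in $v$. Write $a^{kl}$ for the projection of $a$ onto $\mathcal Y_{kl}$. Even functions involve only even $k+l$. The spaces with $k+l\in\{0,2\}$ span
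$$\mathcal Q=\{u^\top Au+u^\top Bv+v^\top Cv:\ A,B,C\text{ matrices}\}.$$

**Definition 2.** Projecting each $a_i(\lambda;\cdot)$ onto $\mathcal Q$ and $\mathcal Q^\perp$ gives $h=h^Q+h^R$, the *quadratic* and *rough* parts of $h$. We write $\mathcal R$ for the class of rough predictors with $\|a_i(\lambda;\cdot)\|_\mu\le1$ for all $i$ and $\lambda$.

Let $G_k^p$ be the Gegenbauer polynomial of degree $k$ for $S^{p-1}$, normalized by $G_k^p(1)=1$. Put
$$\omega(x,y)=2x^4+2y^4+12/(p^2-1).$$

**Lemma 1.**

1. *Let $u,u',v,v'$ be unit vectors, and let $O_1,O_2$ be independent Haar matrices. For $a,b\in L_2(\mu)$,*
$$E[a(O_1u,O_2v)\,b(O_1u',O_2v')]=\sum_{k,l}\langle a^{kl},b^{kl}\rangle_\mu\, G^p_k(u^\top u')\,G^q_l(v^\top v').\tag{2}$$
2. *If $a,b$ are even and orthogonal to $\mathcal Q$, then (2) is at most $\|a\|_\mu\|b\|_\mu\,\omega(u^\top u',v^\top v')$ in absolute value.*
3. *Under Assumption 1, a rough predictor satisfies $E(h\mid\lambda)=0$ and*
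$$\tfrac38\sum_i\|a_i\|_\mu^2\le E(h^2\mid\lambda)\le\tfrac74\sum_i\|a_i\|_\mu^2 .$$

Thus a rough predictor whose terms have unit norm has variance of order $p$. The fourth powers in $\omega$ drive the results below. Noise spreads a singular vector over its neighbors, which preserves the sum of squared overlaps but shrinks the sum of their fourth powers.

## 3 Continuous Sufficient Predictors

We begin with fixed dimensions and no distributional assumption.

**Theorem 1.** *Suppose that each $a_i$ in (1) depends on $\lambda$ only through $\lambda_i$.*

1. *If $h$ agrees almost everywhere with a function continuous on the matrices of rank $p$, then $a_i(s;\cdot)\in\mathcal Q$ for every $i$ and almost every $s>0$.*
2. *Conversely, if $a_i(s;u,v)=u^\top A(s)u+u^\top B(s)v+v^\top C(s)v$ with continuous $A,B,C$, then $h$ extends continuously to the matrices of rank $p$.*

This is a two-sided analogue, for measurable $a_i$, of the classification of continuous frame functions by Gleason (1957). It shows that smooth kernels do not by themselves yield continuous predictors.

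The condition is restrictive for a product $f(u)g(v)$. Separating the even and odd parts in $v$ shows that a product lies in $\mathcal Q$ only if it is $(\alpha^\top u)(\beta^\top v)$ or a quadratic form in a single argument. Hence a continuous rank-one predictor that uses the directions of both modes can be nonlinear only through the singular values.

## 4 The Sharp Rate for Gaussian Matrices

Let $X$ be standard Gaussian, and let $X_t=e^{-t}X+(1-e^{-2t})^{1/2}Z$. Let $u_j',v_j'$ be the singular vectors of $X_{2t}$, and define
$$\Phi_u(t)=E\sum_{i,j=1}^p(u_i^\top u_j')^4,\qquad \Phi_v(t)=E\sum_{i,j=1}^p(v_i^\top v_j')^4 .$$
Both equal $p$ at $t=0$.

**Proposition 1.** *For all $3\le p\le q$ and $t>0$,*
$$\max\{\Phi_u(t),\Phi_v(t)\}\le 18+\frac{810}{t},\qquad \Phi_u(t)\ge\frac{cp}{1+pt}.$$

The upper bound uses no local law. It follows from an inequality in the style of Nash (1958) for the fourth moments of the singular vectors, together with a dimension-free bound on the sum of squared gaps between singular values. Such moments are the observables of the eigenvector moment flow of Bourgade and Yau (2017).

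**Theorem 2.** *Let $X$ be standard Gaussian.*

1. *For every $h\in\mathcal R$ and $\sigma>0$,*
$$\operatorname{var}E[h(X)\mid W]\le C\min\{p,\ 1+\sigma^{-2}\}.$$
2. *There is an absolute constant $p_0$ such that, if $p\ge p_0$, $\sigma\le1$, and $h=\sum_ia(u_i)$ for a spherical harmonic $a$ of degree four and unit norm, then*
$$\operatorname{var}E[h(X)\mid W]\ge c\min\{p,\ \sigma^{-2}\}.$$

So for rough predictors with terms of unit size, the largest recoverable fraction of the variance has exact order $1/(1+p\sigma^2)$. An error of relative size $\sigma\gg p^{-1/2}$ destroys them, although $\|W-X\|/\|X\|$ may tend to zero.

By contrast, if $h$ is $L$-Lipschitz, the Gaussian Poincaré inequality gives $E\operatorname{var}(h\mid W)\le L^2\sigma^2$. This applies to the quadratic predictor $\sum_ib(\lambda_i)\alpha^\top u_iv_i^\top\beta$ when $b$ is Lipschitz and $b(0)=0$ (Andersson, Carlsson and Perfekt, 2016).

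**Example.** The first simulation setting of Lin, Li and Xue uses $h=\sum_i\lambda_i^4u_{i1}^3v_{i1}^5$. Take $X$ standard Gaussian. The quadratic part is a multiple of the $(1,1)$ entry of $(XX^\top)^{3/2}X$. By (2) and the moments of the sphere, its share of $\operatorname{var}(h)$ is
$$\frac{(p+4)(q+6)(q+8)}{7(p+2)(q+2)(q+4)}\longrightarrow\frac17 .$$
Theorem 2 applies to a multiple of $h^R\,1\{\lambda_1\le3\sqrt q\}$, and the remainder of $h^R$ is negligible by Lemma 1 and (4) below. The two parts stay orthogonal after conditioning on $W$, by invariance. Hence, if $p\to\infty$ and $p\sigma^2\to\infty$, no function of $W$ explains more than $1/7+o(1)$ of the variance of this predictor.

## 5 Sufficiency under Measurement Error

Let $N_\sigma$ be the number of intervals $[j\sigma,(j+1)\sigma)$ that contain a singular value of $X$. It counts the singular values that can be told apart at resolution $\sigma$.

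**Theorem 3.** *Under Assumption 1, $\operatorname{var}E[h(X)\mid W]\le C\,EN_\sigma$ for every $h\in\mathcal R$.*

A variance bound does not settle sufficiency, because $Y$ may depend on $h$ through any link. The next theorem deals with this. Put
$$\varepsilon=\frac{EN_\sigma}{p}\le\frac2p+\frac{E(\lambda_1-\lambda_p)}{p\sigma}.$$

**Assumption 2.** The rough predictor $h^R=p^{-1/2}\sum_ia_i$ takes values in $\mathbb R^d$, and $\int|a_i|^4d\mu\le K^4$ for all $i$ and $\lambda$.

Define $\Gamma(\lambda)=p^{-1}\sum_i\int a_ia_i^\top d\mu$, and let $\zeta\sim N(0,I_d)$ be independent of everything else.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $S:\mathbb R^{p\times q}\to\mathbb R^{d'}$ be $L$-Lipschitz, and let $\phi$ and its partial derivatives up to order three be bounded by one. Then*
$$E\Big|E\big[\phi(S(X),h^R(X))-\phi(S(X),\Gamma(\lambda)^{1/2}\zeta)\ \big|\ W\big]\Big|\le C_{d,d',K}\,(1+\sigma L)\,\varepsilon^{1/10}.$$

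Thus, given $W$, the rough part can be replaced by fresh Gaussian noise, jointly with any Lipschitz statistic. The consequence for SDR also allows a bounded mean, as in the independent Gaussian design of Lin, Li and Xue.

**Corollary 1.** *Let $X-\Theta$ be standard Gaussian with $\|\Theta\|$ bounded. Let $p\to\infty$, $\sigma\to0$ and $p\sigma^2\to\infty$. Suppose that, with $d,K,L$ fixed,*

1. *$h=h^Q+h^R$, where $h^Q$ is $L$-Lipschitz and $h^R$ satisfies Assumption 2;*
2. *$\Gamma(\lambda)\to\Gamma_0$ in probability;*
3. *$E[\psi(Y)\mid X]=\phi(h(X))$ for a fixed bounded, uniformly continuous $\phi$.*

*Put $\bar\phi(s)=E\phi(s+\Gamma_0^{1/2}\zeta)$ and $W^*=W/\sqrt{1+\sigma^2}$. Then*
$$E\big|E[\psi(Y)\mid W]-\bar\phi\big(h^Q(W^*)\big)\big|\to0 .$$

In this sense $h^Q(W^*)$ is asymptotically sufficient for $Y$ versus $W$. The effect of the rough part is to convolve the link with a Gaussian. If $h^Q=0$, these regressions become constant, even when $Y$ is a function of $X$.

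## 6 Comparison with Vectorized Kernel Methods

Rough predictors are also what makes NTSDR more powerful than kernel methods on $\operatorname{vec}(X)$ when there is no error.

**Theorem 5.** *Let $X$ be standard Gaussian and $h\in\mathcal R$.*

1. *For $D\ge1$, the projection of $h$ in $L_2(P_X)$ onto the polynomials of degree at most $D$ in the entries of $X$ has squared norm at most $CD$.*
2. *Let $\mathcal V$ be a random subspace of $L_2(P_X)$ of dimension at most $n$, whose law is invariant under rotations of $\operatorname{vec}(X)$. Then the projection $P_{\mathcal V}$ satisfies*
$$E\|P_{\mathcal V}h\|^2\le C\,(1+\log n/\log p).$$

Generalized sliced inverse regression (GSIR) returns predictors in the span of $1,\kappa(\cdot,X_1),\dots,\kappa(\cdot,X_n)$. For a radial or inner-product kernel this span has an invariant law, even if the bandwidth is chosen from the pairwise distances. So if $\operatorname{var}(h)$ has order $p$, a constant correlation with $h$ requires $n\ge p^{cp}$.

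On the other hand, if $f$ and $g$ are harmonics of degree two, then $\sum_if(u_i)g(v_i)$ is rough. It is linear in the feature $\sum_iu_i^{\otimes2}\otimes v_i^{\otimes2}$, which has only $p^2q^2$ coordinates.

The passage from part 1 to part 2 is a dimension count of a familiar kind (Hsu, 2021; see also Ghorbani et al., 2021). The new ingredient is part 1.

## 7 Conclusion

The rough part of an NTSDR predictor is discontinuous, inaccessible to vectorized kernel methods, and converted into Gaussian noise by an error that exceeds the spacing of the singular values. The results therefore support using either quadratic features or a few well-separated singular triples when the matrix is noisy. Predictors carried by such triples are not limited by our bounds.

We have treated matrices, Gaussian errors, and invariant designs or bounded shifts of the Gaussian design. Higher-order tensors and general designs remain open. The rate in Theorem 2 is sharp, but we have not optimized the exponent in Theorem 4.

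## Supplementary Material

### S.1 Proof of Lemma 1

The spaces $\mathcal Y_{kl}$ are irreducible and pairwise inequivalent under $O(p)\times O(q)$. Schur's lemma and the addition theorem for spherical harmonics give (2).

Laplace's formula states that $G^p_k(x)=E(x+\mathrm i\sqrt{1-x^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point on $S^{p-2}$. Its even moments are
$$m_k^p=E\xi^k=\prod_{j=0}^{k/2-1}\frac{2j+1}{p-1+2j}.$$
Put $A=x^2+(1-x^2)\xi^2\le1$, and define an independent $B$ in the same way from $y$ and $q$. For $k+l\ge4$,
$$|G^p_k(x)G^q_l(y)|\le E A^{k/2}B^{l/2}\le EA^2+EB^2\le\omega(x,y),$$
because $EA^2\le2x^4+2m_4^p$ and $m_4^p=3/(p^2-1)$. Part 2 follows by the Cauchy–Schwarz inequality.

For part 3, the mean is zero because each $a_i$ is orthogonal to the constants. Put $c_{kl}=G_k^p(0)G_l^q(0)$. By (2),
$$E(h^2\mid\lambda)=\sum_{k,l}\Big\{(1-c_{kl})\sum_i\|a_i^{kl}\|_\mu^2+c_{kl}\Big\|\sum_ia_i^{kl}\Big\|_\mu^2\Big\}.$$
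The form in braces has eigenvalues $1-c_{kl}$ and $1+(p-1)c_{kl}$. For odd $k,l$ we have $c_{kl}=0$. For even $k,l$ we have $c_{kl}=(-1)^{(k+l)/2}m_k^pm_l^q$, so $|c_{kl}|\le m^p_{k+l}$.

If $c_{kl}>0$, then $(p-1)c_{kl}\le(p-1)m_4^p\le3/4$. If $c_{kl}<0$, then $k+l\ge6$ and $(p-1)|c_{kl}|\le(p-1)m_6^p\le5/8$. Both eigenvalues therefore lie in $[3/8,7/4]$. ∎

### S.2 Proof of Theorem 1

Let $\tilde h$ be the continuous version of $h$, and put $H_\lambda(U,V)=\tilde h(U\Lambda V^\top)$. The map $\lambda\mapsto H_\lambda\in L_2(O(p)\times O(q))$ is continuous on the cone $\lambda_1\ge\dots\ge\lambda_p>0$.

Fix $k,l$ with $k+l\ge4$ even. Let $P$ project onto the isotypic component of $\mathcal Y_{kl}$ under left multiplication. It commutes with right multiplication. By Fubini's theorem, $PH_\lambda=\sum_ia_i^{kl}(\lambda_i;u_i,v_i)$ for almost every $\lambda$.

The sums $\sum_ib_i(u_i,v_i)$ with $b_i\in\mathcal Y_{kl}$ form a finite-dimensional space, and by Lemma 1(3) such a sum determines the $b_i$. Hence
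$$PH_\lambda=\sum_ib_i(\lambda;u_i,v_i)$$
on the whole cone, with $b_i$ continuous in $\lambda$. For almost every $s$, we have $b_i(\lambda)=a_i^{kl}(s)$ almost everywhere on the slice $\lambda_i=s$. By continuity this also holds at $\lambda=(s,\dots,s)$.

At that point, $PH_\lambda$ is unchanged when the same orthogonal matrix is applied to the first $p$ columns of $U$ and of $V$. Permutations show that all the $b_i$ equal one function $b$. Now rotate the first two columns by an angle $\theta$, and take the inner product with $b(u_1,v_1)$. By (2),
$$\|b\|_\mu^2\{\gamma(\theta)+\gamma(\theta+\pi/2)\}\ \text{ is constant in }\theta,\qquad\text{where }\gamma(\theta)=G^p_k(\cos\theta)G^q_l(\cos\theta).\tag{3}$$
With $\nu=(p-2)/2>0$, the polynomial $G_k^p(\cos\theta)$ is a positive multiple of
$$\sum_{j=0}^k\frac{(\nu)_j(\nu)_{k-j}}{j!\,(k-j)!}\,e^{\mathrm i(k-2j)\theta}.$$
So $e^{4\mathrm i\theta}$ has a positive coefficient in $\gamma$, and this coefficient is doubled in (3). Thus $b=0$, which proves part 1.

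For part 2, $h$ is a sum of entries of matrices of the forms $\varphi(xx^\top)$, $\varphi(xx^\top)x$ and $x^\top\varphi(xx^\top)x$, with $\varphi$ continuous on $(0,\infty)$. ∎

### S.3 Two lemmas on Gaussian singular values

Here $X$ is standard Gaussian. We use Theorem II.13 of Davidson and Szarek (2001), which gives $E(\lambda_1-\lambda_p)\le2\sqrt p$ and, for $s>0$,
$$P(\lambda_1>\sqrt q+\sqrt p+s)\le e^{-s^2/2},\qquad P(\lambda_p<\sqrt q-\sqrt p-s)\le e^{-s^2/2}.\tag{4}$$

**Lemma 2.** *The sum $\Delta=\sum_{k<p}(\lambda_k-\lambda_{k+1})^2$ satisfies $E\Delta\le30$.*

*Proof.* We use a loop equation with a weight, a device also used by Bourgade, Mody and Pain (2022). Our weight is the squared distance to the spectrum. Fix $x>0$, and put
$$z=x^2,\qquad \delta(x)=\min_i|\lambda_i-x|,\qquad s_j=\sum_i(\lambda_i^2-z)^{-j}.$$
The unordered singular values have density proportional to
$$\varpi=\prod_{i<j}|\lambda_i^2-\lambda_j^2|\prod_i\lambda_i^{q-p}e^{-\lambda_i^2/2}.$$
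Let $\psi_i=\lambda_i/(\lambda_i^2-z)$. The field $(\delta^2\psi_i)_{i}$ is locally Lipschitz, since $\delta\le|\lambda_i-x|$, and its $i$th component vanishes at $\lambda_i=0$. Direct computation gives
$$\sum_i\partial_i\psi_i=-s_1-2zs_2,\qquad \sum_i\psi_i\,\partial_i\log\varpi=-z(s_1^2-s_2)+(q-p-z)s_1-p .$$
Also $\sum_i\psi_i\,\partial_i\delta^2=2\lambda_*/(\lambda_*+x)\le2$, where $\lambda_*$ is the singular value nearest to $x$. Integration by parts yields
$$E\big[\delta^2\{zs_1^2+(z-q+p+1)s_1+p+zs_2\}\big]\le2 .$$

Put $a=|\sqrt{q-1}-\sqrt p|$ and $b=\sqrt{q-1}+\sqrt p$. Dropping $zs_2\ge0$ and minimizing over $s_1$ shows that the braces are at least $(z-a^2)(b^2-z)/(4z)$. Therefore
$$\int_a^bE\delta(x)\,dx\le\int_a^b\frac{\sqrt8\,x\,dx}{\sqrt{(x^2-a^2)(b^2-x^2)}}=\sqrt2\,\pi .$$
Next,
$$\Delta=4\int_{\lambda_p}^{\lambda_1}\delta(x)\,dx\le4\int_a^b\delta(x)\,dx+2(\lambda_1-b)_+^2+2(a-\lambda_p)_+^2 .$$
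The numbers $a$ and $b$ are within $1/3$ of $\sqrt q-\sqrt p$ and $\sqrt q+\sqrt p$. By (4), each of the two squares has mean at most $(\sqrt2+1/3)^2$. Finally, $4\sqrt2\pi+4(\sqrt2+1/3)^2<30$. ∎

**Lemma 3.** *For every $\eta>0$, $\ E\,\#\{(i,j):|\lambda_i-\lambda_j|\le\eta\}\le Cp(1+\eta\sqrt p)$.*

*Proof.* We follow the Schur complement argument of Erdős, Schlein and Yau (2010). The claim is trivial for $\eta>\sqrt p$, so assume $\eta\le\sqrt p$.

Let $I=[x-\eta,x+\eta)$ contain $n_I$ singular values of $X$, and $n_I^{(k)}$ singular values of $X$ with row $k$ deleted. By interlacing, $|n_I-n_I^{(k)}|\le1$. Let $\mathcal G$ be the resolvent of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ at $x+\mathrm i\eta$. Its spectral decomposition gives $\sum_{k\le p}\operatorname{Im}\mathcal G_{kk}\ge n_I/(4\eta)$.

The Schur complement formula gives $|\mathcal G_{kk}|\le4\eta/\Xi_k$. Here $\Xi_k$ is the squared length of the projection of row $k$ onto those right singular vectors of the minor whose singular values lie in $I$. Given the minor, $\Xi_k$ is chi-squared with $n_I^{(k)}$ degrees of freedom. Thus $n_I\le16\eta^2\sum_k\Xi_k^{-1}$, and
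$$E[n_I^2;\,n_I\ge4]\le16\eta^2\sum_kE\Big[\frac{n_I^{(k)}+1}{n_I^{(k)}-2};\,n_I^{(k)}\ge3\Big]\le64\eta^2\sum_kP(n_I^{(k)}\ge3).$$
Sum over a partition of the line into such intervals. On average at most $2+\sqrt p/\eta$ of them meet $[\lambda_p,\lambda_1]$, so
$$E\sum_In_I^2\le3p+64\eta^2p\,(2+\sqrt p/\eta).$$
The number of pairs in the lemma is at most $3\sum_In_I^2$. ∎

### S.4 Proofs of Proposition 1 and Theorem 2

Let $P_tg(x)=Eg(e^{-t}x+(1-e^{-2t})^{1/2}Z)$ be the Ornstein–Uhlenbeck semigroup. It multiplies Hermite polynomials of degree $k$ by $e^{-kt}$.

**Upper bound in Proposition 1.** Let $w$ stand for $u$ or $v$, and let $n$ be $p$ or $q$ accordingly. Put $T(x)=\sum_{i\le p}w_i(x)^{\otimes4}$. Then $\Phi=\Phi_w$ satisfies
$$\Phi(t)=E\|P_tT(X)\|^2,\qquad \Phi'(t)=-2E\|\nabla P_tT(X)\|^2 .$$
The smooth map $P_tT$ is equivariant under $O(p)\times O(q)$. So it suffices to bound these two norms at a diagonal matrix $x=\Lambda$.

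*Step 1: the tensor.* Put $M=P_tT(\Lambda)$. This symmetric tensor is invariant under sign changes of the coordinates. Hence an entry vanishes unless each index occurs an even number of times. Define an $n\times n$ matrix $f$, with columns $f_k$, by
$$f_{jk}=M_{jjkk}\quad(j\ne k),\qquad f_{jj}=M_{jjjj}/3 .$$
It is symmetric and nonnegative. Its row sums are at most one, because $\sum_kT_{jjkk}=\sum_iw_{ij}^2\le1$. Also
$$\|M\|^2=9\sum_jf_{jj}^2+3\sum_{j\ne k}f_{jk}^2\le9\|f\|^2 .$$

*Step 2: the gradient.* Let $\dot M$ be the derivative of $M$ under rotation of the $(k,l)$ plane. For $j\ne k,l$, the twelve entries with indices $j,j,k,l$ equal $\pm(f_{jk}-f_{jl})$. The four entries with indices $k,k,k,l$ equal $\pm3(f_{kk}-f_{kl})$, and likewise with $k$ and $l$ exchanged. Therefore
$$\|\dot M\|^2\ge12\|f_k-f_l\|^2.$$

For $k,l>p$ the rotation fixes $\Lambda$, so $f_k=f_l$. For $k<l\le p$, rotating both sides of $\Lambda$ moves it with velocity $(\lambda_k-\lambda_l)(e_ke_l^\top+e_le_k^\top)$. These directions are mutually orthogonal, so
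$$\|\nabla P_tT(\Lambda)\|^2\ge6\mathcal D,\qquad\text{where }\mathcal D=\sum_{k<l\le p}\frac{\|f_k-f_l\|^2}{(\lambda_k-\lambda_l)^2}.$$

*Step 3: a Nash inequality.* For a set $B$ of $m$ indices,
$$\sum_{k\in B}\|f_k\|^2=\frac1m\Big\|\sum_{k\in B}f_k\Big\|^2+\frac1m\sum_{\substack{k,l\in B\\k<l}}\|f_k-f_l\|^2 .\tag{5}$$
The first term on the right is at most one, since $\sum_{k\in B}f_k$ has entries in $[0,1]$ with total at most $m$.

Fix $\tau>0$. Divide $\{1,\dots,p\}$ greedily into consecutive blocks, cutting at the first gap that would raise a block's sum of squared gaps above $\tau$. There are at most $1+\Delta/\tau$ blocks. Within a block of size $m$ we have $(\lambda_k-\lambda_l)^2\le m\tau$. Apply (5) to these blocks, and to $\{p+1,\dots,n\}$ if $n>p$. This gives $\|f\|^2\le2+\Delta/\tau+\tau\mathcal D$. Optimizing over $\tau$,
$$\|f\|^2\le2+2\sqrt{\Delta\mathcal D}.$$

*Step 4: the differential inequality.* Take expectations, and use the Cauchy–Schwarz inequality and Lemma 2:
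$$(\Phi-18)_+^2\le324\,E\Delta\;E\mathcal D\le-810\,\Phi' .$$
The function $\Phi$ is nonincreasing, and $1/(\Phi-18)$ has derivative at least $1/810$ as long as $\Phi>18$. Hence $\Phi(t)\le18+810/t$.

**Lower bound in Proposition 1.** For real $\nu$, the map $T_\nu(x)=\exp\{\mathrm i\nu(xx^\top)^{1/2}\}$ is Lipschitz, and $\|T_\nu\|^2=p$. First-order perturbation theory gives
$$\|\nabla T_\nu\|^2=p\nu^2+\sum_{i\ne j}|e^{\mathrm i\nu\lambda_i}-e^{\mathrm i\nu\lambda_j}|^2\frac{\lambda_i^2+\lambda_j^2}{(\lambda_i^2-\lambda_j^2)^2}\le\sum_{i,j}\min\Big\{\nu^2,\frac4{(\lambda_i-\lambda_j)^2}\Big\}.$$
Since $e^{-2kt}\ge1-2kt$, the Hermite expansion gives
$$E\langle T_\nu(X),T_\nu(X_{2t})\rangle\ge p-2tE\|\nabla T_\nu\|^2.$$

Average over $\nu\sim N(0,\eta^{-2})$, and apply Lemma 3 at the scales $2^j\eta$. With $\rho(s)=e^{-s^2/(2\eta^2)}$, and $\lambda'$ the singular values of $X_{2t}$, we obtain
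$$E\sum_{i,j}\rho(\lambda_i-\lambda_j')(u_i^\top u_j')^2\ge p-Ctp\,\eta^{-2}(1+\eta\sqrt p).$$
Take $\eta=C_1(\sqrt t+t\sqrt p)$, with $C_1$ large enough that the right side is at least $p/2$.

The function $\rho^2$ is positive definite and $\lambda'$ has the law of $\lambda$. Together with Lemma 3, this gives
$$E\sum_{i,j}\rho^2(\lambda_i-\lambda_j')\le E\sum_{i,j}\rho^2(\lambda_i-\lambda_j)\le Cp(1+\eta\sqrt p)\le C'p(1+pt).$$
The Cauchy–Schwarz inequality now yields $p^2/4\le C'p(1+pt)\,\Phi_u(t)$. ∎

**Proof of Theorem 2.** Put $t=\frac12\log(1+\sigma^2)$, so that $2\sigma^{-2}\le1/t\le2(1+\sigma^{-2})$. Then $E[h(X)\mid W]=P_th(e^{-t}W)$, and its variance is $\|P_th\|^2=E[h(X)h(X_{2t})]$.

The law of $(X,X_{2t})$ is invariant under simultaneous left and right rotations. Lemma 1(2) and Proposition 1 therefore give
$$\|P_th\|^2\le E\sum_{i,j}\omega(u_i^\top u_j',v_i^\top v_j')\le2\Phi_u+2\Phi_v+14\le C(1+1/t).\tag{6}$$
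The bound $Cp$ follows from Lemma 1(3). This proves part 1.

For part 2, we have $G_4^p(x)=\{(p+2)(p+4)x^4-6(p+2)x^2+3\}/(p^2-1)$ and $\sum_{i,j}(u_i^\top u_j')^2=p$. So (2) gives
$$F(t):=\|P_th\|^2=\frac{(p+2)(p+4)}{p^2-1}\Big\{\Phi_u(t)-\frac{3p}{p+2}\Big\}\ge\Phi_u(t)-3 .$$
By Proposition 1, there are absolute constants $p_0$ and $t_0\in(0,1)$ such that $F(t)\ge c\min(p,1/t)$ for $p\ge p_0$ and $t\le t_0$.

The Hermite expansion shows that $F$ is log-convex. Hence, for $t_0\le t\le1$,
$$F(t)\ge F(t_0)\{F(t_0)/F(t_0/2)\}^{2(t-t_0)/t_0}.$$
By (6), the right side is bounded below by a positive absolute constant. ∎

### S.5 Proofs of Theorems 3 and 4 and Corollary 1

Condition on $\lambda$. A *block* is a set $B$ of indices whose singular values lie in one interval $[j\sigma,(j+1)\sigma)$. Let $U_B,V_B$ be the corresponding columns of $U,V$. Let $\Pi_B$ average a function of $(U,V)$ over
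$$(U_B,V_B)\mapsto(U_BO,V_BO),$$
with $O$ Haar on $SO(|B|)$. For disjoint blocks these operators are commuting orthogonal projections. Their product is denoted by $\Pi$.

**Lemma 4.** *Conditionally on $\lambda$, the following hold.*

1. *If $|B|=m\ge2$ and $g$ is a smooth function of $X$, then*
$$E(g-\Pi_Bg)^2\le\frac{2\sigma^2}{m-1}\,E\|U_B^\top(\nabla g) V_B\|^2 .$$
2. *If $h\in\mathcal R$ and $h_B=\sum_{i\in B}a_i$, then $E(\Pi_Bh_B)^2\le26$.*
3. *If the sets $B$ are disjoint and each $f_B$ depends only on $(U_B,V_B)$, then $\operatorname{var}(\sum_Bf_B)\le2\sum_B\operatorname{var}(f_B)$.*

*Proof.* 1. Let $\partial_{ij}$ generate the rotation of columns $i$ and $j$. The Casimir operator $-\sum_{i<j}\partial_{ij}^2$ of $SO(m)$ has eigenvalues $\sum_j\ell_j(\ell_j+m-2j)$, indexed by dominant integer weights. Its spectral gap is therefore $m-1$. The claim follows from the resulting Poincaré inequality and
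$$\partial_{ij}g=\pm(\lambda_i-\lambda_j)\{u_i^\top(\nabla g)v_j+u_j^\top(\nabla g)v_i\}.$$

2. We have $E(\Pi_Bh_B)^2=E[h_B(U_B,V_B)\,h_B(U_BO,V_BO)]$. By Lemma 1(2), this is at most $\sum_{i,j\in B}E\,\omega(O_{ij},O_{ij})$. Since $EO_{ij}^4=3/\{m(m+2)\}$, the sum is at most $12+12m^2/(p^2-1)\le26$.

3. This is the variance form of inequalities of Carlen, Lieb and Loss (2004) and Barthe et al. (2011); we include the argument. We may assume that there are at least two sets. Let $\mathcal L=-\sum\partial^2$, where $\partial$ ranges over the plane rotations of two columns of $U$ or two columns of $V$.

The operator $\mathcal L$ commutes with right multiplication. So its spectral projections preserve the property of depending only on $(U_B,V_B)$. Such a function in the kernel of $\mathcal L$ is constant, because changing the sign of an unused column of $U$ or $V$ connects all components of the group.

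We may thus assume that all $f_B$ have the same eigenvalue $\kappa>0$. Each $\partial$ annihilates all but at most two of the $f_B$. Therefore
$$\kappa E\Big(\sum_Bf_B\Big)^2=\sum_\partial E\Big(\sum_B\partial f_B\Big)^2\le2\sum_B\sum_\partial E(\partial f_B)^2=2\kappa\sum_BEf_B^2 .\qquad∎$$

For bounded $\psi$, put $g_\psi(x)=E\psi(x+\sigma Z)$. Then $\nabla g_\psi(x)=\sigma^{-1}E[Z\psi(x+\sigma Z)]$, and Bessel's inequality gives
$$\|\nabla g_\psi(x)\|^2\le\sigma^{-2}E\psi^2(x+\sigma Z).\tag{7}$$

**Proof of Theorem 3.** Take one block for each occupied interval. Let $\psi$ be bounded with $E\psi^2(W)\le1$, and put $g=g_\psi$. Then
$$E[h\,\psi(W)]=E[hg]=E[(\Pi h)g]+E\sum_B(h_B-\Pi_Bh_B)(g-\Pi_Bg).$$
By parts 2 and 3 of Lemma 4, $E(\Pi h)^2\le52\,EN_\sigma$. Also $Eg^2\le1$.

Blocks of size one contribute nothing to the last sum. By Lemmas 1(3) and 4(1), any other block contributes, given $\lambda$, at most
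$$\sqrt7\,\sigma\,\big\{E(\|U_B^\top(\nabla g)V_B\|^2\mid\lambda)\big\}^{1/2}.$$
We have $\sum_B\|U_B^\top(\nabla g)V_B\|^2\le\|\nabla g\|^2$. So the Cauchy–Schwarz inequality and (7) bound the total by $(7EN_\sigma)^{1/2}$. Taking the supremum over $\psi$ proves the theorem. ∎

**Proof of Theorem 4.** Constants may now depend on $d,d',K$, and we write $h$ for $h^R$. Put $m=\lfloor\varepsilon^{-1/5}\rfloor$. We may assume $m\ge3$, since otherwise the claim is trivial.

Divide the indices in each occupied interval into blocks of size exactly $m$, leaving fewer than $m$ unused. The set $J$ of unused indices satisfies $E|J|\le mp\varepsilon$. There are at most $p/m$ blocks. Put
$$F=\phi(S,h),\qquad\tilde F=E_\zeta\,\phi(S,\Gamma^{1/2}\zeta).$$

*Step 1: the error averages over block rotations.* For commuting projections, $E(g-\Pi g)^2\le E\sum_B(g-\Pi_Bg)^2$. Lemma 4(1) then gives
$$E(g-\Pi g)^2\le\frac{2\sigma^2}{m-1}\,E\|\nabla g\|^2.\tag{8}$$
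By duality, (7) and (8),
$$E\big|E(F-\Pi F\mid W)\big|=\sup_{|\psi|\le1}E[F\,(g_\psi-\Pi g_\psi)]\le Cm^{-1/2}.$$
It remains to bound $E|\Pi F-\tilde F|$.

*Step 2: reduction to independent summands.* By mollification, (8) also applies to the coordinates of $S$. Hence $E|S-\Pi S|\le C\sigma Lm^{-1/2}$.

Put $h_B=p^{-1/2}\sum_{i\in B}a_i$ and $\xi_B=h_B-\Pi_Bh_B$. Then $h-\sum_B\xi_B=h_J+\sum_B\Pi_Bh_B$. Lemmas 1(3) and 4 give
$$E\Big|h-\sum_B\xi_B\Big|^2\le C(m\varepsilon+1/m).$$
So $\Pi F$ is within $C\{(1+\sigma L)m^{-1/2}+(m\varepsilon)^{1/2}\}$ of $\Pi\phi(\Pi S,\sum_B\xi_B)$ in $L_1$.

*Step 3: normal approximation.* Fix $(U,V,\lambda)$ and vary the block rotations. Then $\Pi S$ is constant, and the $\xi_B$ are independent and centered. Their total covariance is $\Sigma=\sum_B\Pi_B(\xi_B\xi_B^\top)$. Lindeberg's replacement method gives
$$\Big|\Pi\phi\Big(\Pi S,\sum_B\xi_B\Big)-E_\zeta\phi(\Pi S,\Sigma^{1/2}\zeta)\Big|\le C\sum_B\Pi|\xi_B|^3 .$$
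Since $E(|\xi_B|^4\mid\lambda)\le(2mK)^4/p^2$, the right side has mean at most $Cm^2p^{-1/2}$.

*Step 4: the covariance.* Lemma 4(3) and the same fourth-moment bound give $E\|\Sigma-E(\Sigma\mid\lambda)\|^2\le Cm^3/p$. Moreover,
$$E(\Sigma\mid\lambda)=\sum_BE(h_Bh_B^\top\mid\lambda)-\sum_BE\{(\Pi_Bh_B)(\Pi_Bh_B)^\top\mid\lambda\}.$$
The second sum is $O(1/m)$, by Lemma 4(2). In the first sum, the diagonal terms give $\Gamma+O(|J|/p)$. The cross terms give $O(m/p^2)$, by Lemma 1(2) with both overlaps zero. Hence
$$E\|\Sigma-\Gamma\|\le C(m^{3/2}p^{-1/2}+1/m+m\varepsilon).$$
By Gaussian interpolation, replacing $\Sigma$ with $\Gamma$ changes $E_\zeta\phi$ by at most $C\|\Sigma-\Gamma\|$.

Finally, replace $\Pi S$ with $S$, as in Step 2. The total error is at most
$$C\{(1+\sigma L)m^{-1/2}+(m\varepsilon)^{1/2}+m^2p^{-1/2}\}.$$
Since $1/p\le\varepsilon$, this is at most $C(1+\sigma L)\varepsilon^{1/10}$. ∎

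**Proof of Corollary 1.** By uniform approximation, we may assume that $\phi$ has bounded derivatives up to order three. We have $E[\psi(Y)\mid W]=E[\phi(h)\mid W]$.

First let $\Theta=0$. Then $\varepsilon\le2/p+2/(\sigma\sqrt p)\to0$. Put $R=\phi(h)-\bar\phi(h^Q(X))$. Theorem 4 with $S=h^Q$, together with $\Gamma\to\Gamma_0$, gives $E|E(R\mid W)|\to0$.

The matrices $X$ and $W^*$ are standard Gaussian, with correlation $\rho=(1+\sigma^2)^{-1/2}$. The Hermite expansion gives
$$E|h^Q(X)-h^Q(W^*)|^2\le2(1-\rho)\,dL^2\to0.\tag{9}$$
This proves the claim for $\Theta=0$.

For general $\Theta$, let $E$ continue to denote the centered model. The likelihood ratio $\ell=\exp(\langle\Theta,X\rangle-\|\Theta\|^2/2)$ is bounded in $L_2$, and the two models are mutually contiguous. By Bayes' formula,
$$E_\Theta|E_\Theta(R\mid W)|=E|E(\ell R\mid W)|.$$
Approximate $\ell$ in $L_1$, uniformly in $p$, by a smooth compactly supported function of $\langle\Theta,X\rangle$. Theorem 4 with $S=(h^Q,\langle\Theta,X\rangle)$ shows that the right side tends to zero. By (9) and the Cauchy–Schwarz inequality, $E_\Theta|h^Q(X)-h^Q(W^*)|\to0$. ∎

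### S.6 Proof of Theorem 5

The projection in part 1 has squared norm at most $e^{2tD}\|P_th\|^2$. Take $t=1/D$ and use (6).

For part 2, put $N=pq$. Decompose $L_2(P_X)$ according to the degree $k$ of spherical harmonics in $x/\|x\|$. Let $1\le D<p$. We first show that the components of $h$ with $k\le D$ have total squared norm at most $CD$.

For each radius $s$, the function $h_s(x)=h(sx/\|x\|)$ belongs to $\mathcal R$. Let $\chi_k$ be its spherical component of degree $k$. The functions $\|x\|^k\chi_k(x/\|x\|)$ are mutually orthogonal polynomials of degree $k$. Part 1 and Bessel's inequality therefore give
$$\sum_{k\le D}\frac{(E\|X\|^k)^2}{E\|X\|^{2k}}\,\|\chi_k\|^2\le CD .$$
For $y\ge0$, the second derivative of $\log E\|X\|^y$ is one quarter of the trigamma function at $(N+y)/2$, which is at most $1/N$. So each ratio is at least $e^{-k^2/N}\ge e^{-1}$. Integrating over $s$ proves the assertion.

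Now let $A=EP_{\mathcal V}$. It satisfies $0\le A\le I$, has trace at most $n$, and commutes with $O(N)$. On the component of degree $k$, each nonzero eigenvalue of $A$ has multiplicity at least $d_k$, the dimension of the spherical harmonics of degree $k$. That eigenvalue is therefore at most $n/d_k$.

The dimensions $d_k$ increase with $k$, and $d_k\ge\binom{N+k-2}{k}\ge(p-1)^k$ for $k\le p$. By Lemma 1(3),
$$E\|P_{\mathcal V}h\|^2=\langle h,Ah\rangle\le CD+\frac{n}{(p-1)^{D+1}}\cdot\frac{7p}4 .$$
Choose $D=\max\{1,\lceil\log n/\log(p-1)\rceil\}$, so that the last term is at most $3$. If this $D$ is at least $p$, the claim follows directly from $\|h\|^2\le7p/4$. ∎
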